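# PROBABILISTIC COMBINATORIAL OPTIMIZATION: A SHORT PROOF THAT THE MARGINAL MOMENT BOUND IS TIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas, Natarajan, and Teo determined the largest expected optimal value of a 0-1 maximization problem whose objective coefficients have prescribed marginal moments. We prove their formula with one separating hyperplane in $\mathbb R^{n+1}$ and one resampling step. The proof uses neither moment duality nor the Meilijson–Nadas theorem. It applies to every 0-1 problem without redundant variables, provided that each marginal ranges over a nonempty convex set of distributions with finite means. When the prescribed moments are interior to the moment space, we also recover their dual formulation. For piecewise polynomial moments their polynomial time result then follows, under their assumptions that the bound is finite and that the nominal problem and semidefinite programs can be solved in polynomial time.

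**Key words.** combinatorial optimization, marginal moments, Lagrange multipliers, coupling

**AMS subject classifications.** 90C22, 90C27

## 1. Introduction

Let $\mathcal X\subseteq\{0,1\}^n$ be the set of feasible solutions of a combinatorial problem. The nominal problem with objective vector $c$ has optimal value

$$Z(c)=\max_{x\in\mathcal X}c'x. \tag{1.1}$$

As in [1], we assume throughout that no variable is redundant: each coordinate takes both values $0$ and $1$ on $\mathcal X$. When $c$ is random and its distribution is known only to lie in a class $\Theta$, the tight upper bound on the expected optimal value is

$$Z^*_{\max}=\sup_{\theta\in\Theta}E_\theta[Z(c)]. \tag{1.2}$$

Bertsimas, Natarajan, and Teo [1] showed that if $\Theta$ is specified by marginal moments, then (1.2) equals the value of a convex minimization problem in $n$ variables. This paper gives a short, self-contained proof of their theorem.

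### 1.1. Structure of data uncertainty

For $i=1,\dots,n$, let $\mathbb F_i$ be a nonempty set of distributions on $\mathbb R$, each with a finite mean. Let $\Theta$ consist of all joint distributions whose $i$th marginal lies in $\mathbb F_i$ for every $i$. With $t^+=\max(t,0)$, define

$$g_i(t)=\sup_{F\in\mathbb F_i}E_F[c_i-t]^+,\qquad \Phi(d)=Z(d)+\sum_{i=1}^n g_i(d_i).$$

The identity in question is

$$Z^*_{\max}=\min_{d\in\mathbb R^n}\Phi(d). \tag{1.3}$$

In the *marginal moment model* of [1], one is given Borel sets $\Omega_i\subseteq\mathbb R$, Borel maps $f_i:\Omega_i\to\mathbb R^{k_i}$, and vectors $m_i\in\mathbb R^{k_i}$, and

$$\mathbb F_i=\{F:\ F(\Omega_i)=1,\ E_F[f_i(c_i)]=m_i\}. \tag{1.4}$$

These sets are convex, that is, closed under mixtures. The standing regularity assumption of [1] is that $m_i$ is interior to the set of moment vectors of distributions on $\Omega_i$. That set lies between $\operatorname{conv}f_i(\Omega_i)$ and its closure, so the assumption reads

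$$m_i\in\operatorname{int}\operatorname{conv}f_i(\Omega_i),\qquad i=1,\dots,n. \tag{1.5}$$

Meilijson and Nadas [9] proved (1.3) for longest paths with completely known marginals, and Weiss [12] treated further network problems. Klein Haneveld [7] covered partial information when the distribution attaining $g_i(t)$ does not depend on $t$. The general moment case is Theorem 3.1 of [1]. Its proof applies the duality theorem of Isii [6] to the joint moment problem and to the $n$ univariate problems. It then converts one dual solution into the other by a minimality argument for the constant terms.

Later work approached (1.2) from the primal side. Bertsimas, Natarajan, and Teo [2] expressed it as a maximization over $\operatorname{conv}\mathcal X$ and univariate moment cones. Natarajan, Song, and Teo [10] extended this *persistency* model to integer variables and to known marginals. To reach (1.3) from these formulations, one must still dualize them. Chen et al. [3] obtained primal and dual formulations for arbitrary known marginals through optimal transport. One can also combine the theorem for known marginals with a minimax theorem, but that route first requires a proof for known marginals.

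### 1.2. Contributions

We leave the marginal information undualized and attach multipliers only to $n$ equations between probabilities. This has the following consequences.

(a) Both inequalities in (1.3) follow from one application of the Lagrange multiplier rule (Theorem 3.1). There are no dual programs to compare, no moment cones, no optimality conditions for $\Phi$, and no compactness or approximation arguments.

(b) The regularity needed for the multiplier rule is exactly the absence of redundant variables. Hence (1.3) holds for all convex sets $\mathbb F_i$, without (1.5). The same proof covers known marginals and marginal moments.

(c) Under (1.5), the same rule gives the explicit dual formulation of [1] (Corollary 3.2). The complexity theorem of [1] follows, with the same convention on semidefinite programs, by minimizing $\Phi$ over an explicit cube (Theorem 3.4).

The contribution is the proof, and its two ingredients have earlier sources. Duplicating the decision vector and pricing the disagreement is the Lagrangean decomposition of Guignard and Kim [5], used here in expectation. Drawing a solution first and the coefficients conditionally on it is the construction of [2, 10], the work closest to ours. It is an instance of the usual gluing of couplings.

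### 1.3. Structure of the paper

Section 2 proves the multiplier rule. Section 3 proves (1.3) and derives the dual formulation and the complexity result. Section 4 treats project tardiness, and section 5 concludes.

## 2. General approach

We use the following standard form of the Lagrange multiplier rule (cf. [8, Chap. 8]). It rests only on the fact that two disjoint nonempty convex sets in a Euclidean space can be weakly separated by a hyperplane. Suprema may equal $+\infty$, and a minimum over the empty set is $+\infty$.

**Lemma 2.1.** *Let $K\subseteq\mathbb R^k\times\mathbb R$ be a convex set whose projection on $\mathbb R^k$ contains a neighborhood of $0$. Then*

$$\sup_{(0,r)\in K}r=\min_{y\in\mathbb R^k}\ \sup_{(u,r)\in K}(r+y'u).$$

*Proof.* Let $v>-\infty$ be the left side. The supremum on the right is at least $v$ for every $y$, so we may assume $v<\infty$. Separating $K$ from the ray $\{0\}\times(v,\infty)$ gives $(y,\lambda)\ne0$ such that $y'u+\lambda r\le\lambda s$ for all $(u,r)\in K$ and $s>v$. Letting $s\to\infty$ shows that $\lambda\ge0$. If $\lambda=0$, then $y'u\le0$ for all $u$ near $0$, which forces $y=0$, a contradiction. So we may scale to $\lambda=1$ and let $s\downarrow v$. □

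## 3. Convex reformulation

### 3.1. The main result

The idea is to let an arbitrary random 0-1 vector $\xi$ collect the reward $c'\xi$, and to ask only that it agree *on average* with a feasible solution $x$. The vector $d$ in (1.3) is the multiplier of this requirement.

**Theorem 3.1.** *Suppose that $\mathcal X$ has no redundant variables and that each $\mathbb F_i$ is a nonempty convex set of distributions with finite means. Then*

$$Z^*_{\max}=\min_{d\in\mathbb R^n}\Big(Z(d)+\sum_{i=1}^n\sup_{F\in\mathbb F_i}E_F[c_i-d_i]^+\Big).$$

*Proof.* Consider all random triples $(c,\xi,x)$ with values in $\mathbb R^n\times\{0,1\}^n\times\mathcal X$ such that the distribution of $c$ lies in $\Theta$. Let $K$ be the set of the resulting points

$$\big(E[x-\xi],\ E[c'\xi]\big)\in\mathbb R^n\times\mathbb R.$$

Mixing two triples shows that $K$ is convex. Its projection on $\mathbb R^n$ contains every signed unit vector $\pm e_i$: take a constant $x\in\mathcal X$ with $x_i=1$, respectively $x_i=0$, and flip its $i$th coordinate to get $\xi$. By convexity the projection contains a neighborhood of $0$, so Lemma 2.1 gives

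$$\sup\big\{E[c'\xi]:\ E[\xi]=E[x]\big\}=\min_{d\in\mathbb R^n}\ \sup E\big[d'x+(c-d)'\xi\big], \tag{3.1}$$

where both suprema are over triples.

*The right side is $\min_d\Phi(d)$.* The integrand is at most $Z(d)+\sum_i[c_i-d_i]^+$. Equality holds when $x$ is optimal for $d$ and $\xi_i$ is the indicator of $\{c_i>d_i\}$. The marginals of $c$ can be chosen separately, so the supremum is $\Phi(d)$.

*The left side is $Z^*_{\max}$.* It is at least $Z^*_{\max}$, since we may take $\xi=x$ optimal for $c$, breaking ties in a fixed order. Conversely, suppose $E[\xi]=E[x]$. Then the 0-1 variables $\xi_i$ and $x_i$ have the same distribution. Draw $x$, and then, independently for each $i$, draw $\tilde c_i$ from the conditional distribution of $c_i$ given $\xi_i=s$, where $s$ is the value drawn for $x_i$. (A value $s$ with $P(\xi_i=s)=0$ is almost surely not drawn.) Each pair $(\tilde c_i,x_i)$ is distributed as $(c_i,\xi_i)$. Hence the distribution of $\tilde c$ lies in $\Theta$, and

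$$E[c'\xi]=E[\tilde c\,'x]\le E[Z(\tilde c)]\le Z^*_{\max}.\qquad\square$$

*Remark.* For the sets (1.4), the minimum in Theorem 3.1 is the quantity denoted $Z_1^*$ in [1]. We have therefore proved the equality $Z_1^*=Z^*_{\max}$ of [1, Theorem 3.1]. When each $\mathbb F_i$ is a single distribution, we obtain the theorem of Meilijson and Nadas.

### 3.2. Marginal moment information

In [1], the quantity $Z_1^*$ is also written as a program in the multipliers of the moment constraints, formulation (3.8) there. Lemma 2.1 supplies this form as well.

**Corollary 3.2.** *In the marginal moment model (1.4), under (1.5),*

$$\begin{aligned}
Z^*_{\max}=\min\quad& Z(d)+\sum_{i=1}^n\big(y_{i0}+y_i'm_i\big)\\
\text{s.t.}\quad& y_{i0}+y_i'f_i(t)\ge[t-d_i]^+\qquad\forall t\in\Omega_i,\ i=1,\dots,n,
\end{aligned}\tag{3.2}$$

*where the variables are $d\in\mathbb R^n$, $y_{i0}\in\mathbb R$, and $y_i\in\mathbb R^{k_i}$.*

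*Proof.* Let $h$ be a Borel function of at most linear growth. Let $K$ be the set of points $(m_i-E_F[f_i],\,E_F[h])$, where $F$ ranges over the distributions on $\Omega_i$ under which $f_i$ and $h$ are integrable. This set is convex, and by (1.5) Lemma 2.1 applies to it. Since point masses are allowed, $\sup_F E_F[h-y'f_i]=\sup_{t\in\Omega_i}(h(t)-y'f_i(t))$. The lemma therefore reads

$$\sup_{F\in\mathbb F_i}E_F[h]=\min\big\{y_0+y'm_i:\ y_0+y'f_i(t)\ge h(t)\ \ \forall t\in\Omega_i\big\}. \tag{3.3}$$

Take $h(t)=[t-d_i]^+$ and substitute in Theorem 3.1. □

Applying Theorem 3.1 to $-c$ gives the version for minimization problems.

**Corollary 3.3.** *Under the assumptions of Theorem 3.1,*

$$\inf_{\theta\in\Theta}E_\theta\Big[\min_{x\in\mathcal X}c'x\Big]=\max_{d\in\mathbb R^n}\Big(\min_{x\in\mathcal X}d'x+\sum_{i=1}^n\inf_{F\in\mathbb F_i}E_F[\min(0,c_i-d_i)]\Big).$$

*Remarks.* (a) Identity (3.3) is the univariate case of Isii's theorem [6]. Strong duality for the joint moment problem, the starting point of [1], is here a consequence. Indeed, if $Z^*_{\max}<\infty$, an optimal solution of (3.2) satisfies

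$$Z(c)\le Z(d)+\sum_i[c_i-d_i]^+\le Z(d)+\sum_i\big(y_{i0}+y_i'f_i(c_i)\big)$$

on $\Omega_1\times\dots\times\Omega_n$. The last expression has expectation $Z^*_{\max}$ under every $\theta\in\Theta$.

(b) Theorem 3.1 does not need (1.5), but Corollary 3.2 can fail without it. Let $\Omega_i=\mathbb R$, let $f_i$ be the indicator of $\{t\ne0\}$, and let $m_i=0$. Then $c=0$ almost surely and $Z^*_{\max}=0$, whereas (3.2) is infeasible because $f_i$ is bounded.

### 3.3. Solution techniques

We say that a real number is computed in polynomial time if it is found to within $\epsilon$ in time polynomial in $n$, the input size, and $\log(1/\epsilon)$. The moment data are *piecewise polynomial* if each $\Omega_i$ is a finite union of intervals and points, on each of which $f_i$ is polynomial. The moments, the finite endpoints, and the full lists of coefficients are given as rational numbers.

As in [1], we count a semidefinite program of polynomial size as solvable in polynomial time. In the bit model, this convention presupposes the usual bounds on the conditioning of the program. It is used only in the last sentence of Theorem 3.4(b).

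We also use the ellipsoid method in the following form [4, Theorem 4.3.13]. Suppose that a convex function $\varphi:\mathbb R^n\to\mathbb R$ is given by an oracle that evaluates it at rational points to any requested accuracy. Then, for rational $R,\epsilon>0$, one can find in oracle-polynomial time a rational point $d$ with $\varphi(d)\le\min_{\|z\|_\infty\le R}\varphi(z)+\epsilon$.

**Theorem 3.4** (cf. [1, Theorem 3.4]). *In the setting of Theorem 3.1, suppose that $Z^*_{\max}<\infty$ and that the nominal problem can be solved in polynomial time for rational objective vectors.*

(a) *If the univariate bounds $g_i(t)$, for rational $t$, and $\mu_i=\sup_{F\in\mathbb F_i}E_F[c_i]$ can be computed in polynomial time, then so can $Z^*_{\max}$.*

(b) *For piecewise polynomial moment data satisfying (1.5), each of these univariate bounds is the value of an explicit semidefinite program of polynomial size. Hence, under the convention above, $Z^*_{\max}$ can be computed in polynomial time.*

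*Proof.* (a) Let $d^*$ minimize $\Phi$. Each $g_i$ is a supremum of convex 1-Lipschitz functions and is finite at $d_i^*$. Thus $\Phi$ is finite and convex on $\mathbb R^n$, and $-\infty<\mu_i\le g_i(0)<\infty$. For $x\in\mathcal X$ and $\xi\in\{0,1\}^n$, we have $g_j(d_j)\ge\xi_j(\mu_j-d_j)$, and so

$$\Phi(d)\ge d'(x-\xi)-\|\mu\|_1.$$

Choosing $x-\xi=\pm e_i$ as before and using $\Phi(d^*)\le\Phi(0)$ gives $\|d^*\|_\infty\le\Phi(0)+\|\mu\|_1$. Both this radius and the values of $\Phi$ can be computed in polynomial time. The ellipsoid method therefore computes $\min\Phi=Z^*_{\max}$.

(b) Apply (3.3) with $h(t)=[t-d_i]^+$ or $h(t)=t$. On each piece of $\Omega_i$, the constraint says that one or two polynomials, with coefficients affine in $(y_0,y)$, are nonnegative. At a single point these are linear inequalities.

On an interval with endpoints $a<b$, it is classical (see [11]) that a polynomial $p$ is nonnegative if and only if

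$$p=\sigma_0+(t-a)\sigma_1+(b-t)\sigma_2+(t-a)(b-t)\sigma_3, \tag{3.4}$$

where the $\sigma_j$ are sums of squares of degree at most $\deg p$, and terms involving an infinite endpoint are omitted. Sufficiency is clear. For necessity, let $p\ne0$. Its nonreal roots occur in conjugate pairs, and its roots in $(a,b)$ have even multiplicity. So $p$ is a sum of squares times factors $(t-a)+\alpha$ and $(b-t)+\beta$ with $\alpha,\beta\ge0$. Expanding the product and absorbing even powers of $t-a$ and $b-t$ gives (3.4).

The sums of squares of degree at most $2q$ are exactly the polynomials $\sum_{j,l=0}^qY_{jl}t^{j+l}$ with $Y\succeq0$. Equating coefficients in (3.4) thus turns (3.3) into a semidefinite program of polynomial size. □

Replacing $c$ by $-c$ gives the corresponding result for the lower bound in Corollary 3.3.

## 4. Application in project management

Let the $n$ activities of a project be the arcs of an acyclic network, each lying on some path from the start node to the end node. Let $\mathcal X$ be the set of incidence vectors of these paths. Then $Z(c)$ is the completion time, and $[Z(c)-T]^+$ is the tardiness for a due date $T$. The proof of Theorem 3.1 also gives the tardiness formula used in [1, section 4]. Here an activity may lie on every path.

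**Corollary 4.1.** *If each $\mathbb F_i$ is a nonempty convex set of distributions with finite means, then*

$$\sup_{\theta\in\Theta}E_\theta[Z(c)-T]^+=\min_{d\in\mathbb R^n}\Big([Z(d)-T]^++\sum_{i=1}^ng_i(d_i)\Big).$$

*Proof.* The set $\mathcal X_0=\mathcal X\cup\{0\}$ has no redundant variables. Put $b(0)=0$ and $b(x)=-T$ for $x\in\mathcal X$, so that $[Z(c)-T]^+=\max_{x\in\mathcal X_0}(c'x+b(x))$. Repeat the proof of Theorem 3.1 on $\mathcal X_0$, with $E[c'\xi+b(x)]$ in place of $E[c'\xi]$. The resampling step does not change the distribution of $x$, so it preserves the added term. □

This covers activities whose prescribed variance is zero, such as the first activity in Example 1 of [1]. Condition (1.5) fails for such data.

## 5. Conclusions

The marginal moment bound is tight because requiring $\xi=x$ only in expectation loses nothing when the dependence among the coefficients is free. The convex program (1.3) is the Lagrangian dual of that relaxed problem. Apart from finite means, the argument needs only that the admissible marginals are closed under mixtures. The form of the moment constraints and the interior condition matter only for evaluating the univariate functions $g_i$.

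## References

[1] D. Bertsimas, K. Natarajan, and C.-P. Teo, *Probabilistic combinatorial optimization: Moments, semidefinite programming, and asymptotic bounds*, SIAM J. Optim., 15 (2004), pp. 185–209.

[2] D. Bertsimas, K. Natarajan, and C.-P. Teo, *Persistence in discrete optimization under data uncertainty*, Math. Program., 108 (2006), pp. 251–274.

[3] L. Chen, W. Ma, K. Natarajan, D. Simchi-Levi, and Z. Yan, *Distributionally robust linear and discrete optimization with marginals*, Oper. Res., 70 (2022), doi:10.1287/opre.2021.2243.

[4] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[5] M. Guignard and S. Kim, *Lagrangean decomposition: A model yielding stronger Lagrangean bounds*, Math. Programming, 39 (1987), pp. 215–228.

[6] K. Isii, *On the sharpness of Chebyshev-type inequalities*, Ann. Inst. Statist. Math., 14 (1963), pp. 185–197.

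[7] W. K. Klein Haneveld, *Robustness against dependence in PERT: An application of duality and distributions with known marginals*, Math. Programming Stud., 27 (1986), pp. 153–182.

[8] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, New York, 1969.

[9] I. Meilijson and A. Nadas, *Convex majorization with an application to the length of critical paths*, J. Appl. Probab., 16 (1979), pp. 671–677.

[10] K. Natarajan, M. Song, and C.-P. Teo, *Persistency model and its applications in choice modeling*, Management Sci., 55 (2009), pp. 453–469.

[11] Y. Nesterov, *Squared functional systems and optimization problems*, in High Performance Optimization, H. Frenk et al., eds., Kluwer, Dordrecht, 2000, pp. 405–440.

[12] G. Weiss, *Stochastic bounds on distributions of optimal value functions with applications to PERT, network flows and reliability*, Oper. Res., 34 (1986), pp. 595–605.
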